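\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Eval}{\operatorname{Eval}}
\newcommand{\Cut}{\operatorname{Cut}}

\title{Counting the Crumbs:\\Envy-Free Protocols Need Linearly Many Extra Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cake can always be divided among $n$ agents without envy using $n$ intervals, but the protocols that find complete envy-free allocations use many more. Ye and Bai \cite{yb} showed that a bounded Robertson--Webb protocol needs only polynomially many partial allocations, and hence polynomially many intervals. In the other direction, Stromquist \cite{stromquist08} proved that no finite protocol can guarantee $n$ intervals when $n\ge3$. This leaves open whether one extra interval would do.

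\medskip
We show that linearly many extra intervals are necessary. In the worst case, every deterministic bounded protocol outputs at least $\lfloor 3n/2\rfloor-1$ intervals, however large its query bound, and every deterministic finite protocol outputs at least $5(n-1)/4$. Both bounds hold with only two distinct valuations. We also show that finite protocols can spread the extra intervals evenly. For positive analytic densities, two intervals per agent suffice, and this is optimal for $n\ge6$. For arbitrary valuations that are positive on every interval, four intervals per agent suffice.
\end{abstract}

\section{Introduction}

Into how many pieces must we break a cake in order to divide it without envy? If we know the valuations in full, the answer is $n$: there is always an envy-free allocation that gives each of the $n$ agents one interval \cite{stromquist80,su}. A protocol, however, learns about the valuations only through queries. The known protocols remove envy by trimming pieces, dividing the trimmings, and trimming again, so each agent ends up with many scattered intervals. When the cake is land or time, this fragmentation is a real cost.

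We ask how much of it is unavoidable. We work in the Robertson--Webb model \cite{rw} and require the whole cake to be allocated. A protocol is \emph{finite} if it stops on every input, and \emph{bounded} if its number of queries is at most some function of $n$.

\subsection{Previous Work}

Brams and Taylor \cite{bt} gave the first finite envy-free protocol for every $n$, and Aziz and Mackenzie \cite{am} gave the first bounded one. The latter combines a tower-sized number of partial allocations. Ye and Bai \cite{yb} reduced this number to a polynomial. Their protocol makes $n^{O(1)}2^n$ queries, but only the final trims of each subroutine call appear in its output, which therefore has polynomially many intervals. Psomas \cite{psomas} then gave an elementary bounded protocol, Mackenzie and Suzuki \cite{ms} achieved polynomially many queries in expectation, and Aziz \cite{aziz} achieved $O(n^6\log n)$ queries deterministically.

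Much less is known about lower bounds. Procaccia's $\Omega(n^2)$ bound \cite{procaccia} counts queries and says nothing about the output. Stromquist \cite{stromquist08} showed that, for $n\ge3$, no finite protocol can give everyone a single interval. To our knowledge, the resulting bound of $n+1$ intervals was the best known, even for bounded protocols. Completeness matters here, since bounded protocols can give connected pieces of positive value if they may discard cake \cite{sha}.

\subsection{Our Results and Techniques}

Our main result limits every possible improvement of these protocols. Call a profile \emph{two-type} if $\lceil n/2\rceil$ agents share one valuation and the other $\lfloor n/2\rfloor$ share another.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $n\ge2$ and $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] No deterministic bounded protocol returns a complete envy-free allocation with fewer than $\lfloor3n/2\rfloor-1$ intervals on every two-type profile with densities in $[1-\varepsilon,1+\varepsilon]$.
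\item[(ii)] No deterministic finite protocol returns a complete envy-free allocation with fewer than $5(n-1)/4$ intervals on every two-type profile with positive real-analytic densities.
\end{enumerate}
\end{theorem}

One might now expect Stromquist's theorem to extend to any fixed number of intervals per agent. For positive valuations, it does not.

\begin{theorem}\label{thm:upper}
For each of the following classes of profiles, with any number of distinct valuations, there is a deterministic finite protocol that returns a complete envy-free allocation with the stated guarantee.
\begin{enumerate}
\item[(i)] Positive real-analytic densities: every agent receives at most two intervals.
\item[(ii)] Positive $C^1$ densities: one agent receives at most three intervals, and all others at most two.
\item[(iii)] Valuations that are positive on every nondegenerate interval: every agent receives at most four intervals.
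\end{enumerate}
\end{theorem}

On each of these classes, the optimal number of \emph{extra} intervals for finite protocols is therefore $\Theta(n)$. On the first class, the optimal number of intervals per agent is exactly two for $n\ge6$. We do not determine the leading constants, and the protocols of Theorem~\ref{thm:upper} are not bounded. Table~\ref{tab:bounds} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Result & Setting & Intervals\\
\midrule
Stromquist \cite{stromquist08} & Lower bound, finite, $n\ge3$ & $n+1$\\
Ye--Bai \cite{yb} & Upper bound, bounded & $n^{O(1)}$\\
This paper & Lower bound, bounded & $\lfloor3n/2\rfloor-1$\\
This paper & Lower bound, finite & $5(n-1)/4$\\
This paper & Upper bound, finite, positive analytic densities & $2n$\\
This paper & Upper bound, finite, positive valuations & $4n$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of intervals in a complete envy-free allocation.}
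\label{tab:bounds}
\end{table}

To prove the lower bounds, we face two challenges.

\paragraph{Challenge \#1.}
Stromquist constructs instances in which the cuts of a connected envy-free allocation are pinned down, and then hides their locations. Extra cuts give the protocol many degrees of freedom, so there may be no single location to hide. We instead constrain which agents must be neighbors. Agents with the same valuation must receive exactly the same value, and we show that a protocol can achieve this only if one entire group of identical agents is connected through cuts between its own members. Our adversary answers with values that avoid linear coincidences, as in the impossibility proofs for exact and equal-length division \cite{rw,krs}.

\paragraph{Challenge \#2.}
Connecting a group is free if its members can sit next to one another. We therefore need valuations for which keeping a group together also costs many cuts. For bounded protocols, we hide small features in the cake that the protocol never manages to cut. A finite protocol will eventually cut them, so there we use a second construction in which cutting a feature uses up a cut needed elsewhere.

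\section{Preliminaries}

The cake is an interval. We use $[0,n]$ for the lower bounds and $[0,1]$ for the upper bounds. Each agent $i$ has a nonnegative, additive, nonatomic valuation $V_i$, which is \emph{positive} if it gives every nondegenerate interval positive value. An allocation $X$ gives the agents disjoint \emph{bundles} $X_i$, each a finite union of intervals, where we ignore shared endpoints. It is \emph{complete} if it covers the cake, and \emph{envy-free} if $V_i(X_i)\ge V_i(X_j)$ for all $i,j$. The \emph{size} of a complete allocation is its number of maximal intervals with a single owner. Its \emph{cuts} are the points between consecutive such intervals.

The query $\Eval_i(x,y)$ returns $V_i([x,y])$, and $\Cut_i(x,a)$ returns a point $y$ with $V_i([x,y])=a$. A protocol may choose its queries and its output as arbitrary functions of the earlier answers.

Our lower bounds are self-contained. For the upper bounds, we use three known facts.

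\begin{proposition}[Su \cite{su}]\label{prop:su}
Consider the partitions of an interval into $n$ consecutive, possibly degenerate, intervals. Suppose that, at each partition, each of $n$ agents has a nonempty set of preferred indices, none of which indexes a degenerate interval. Suppose also that the set of partitions at which a given agent prefers a given index is closed. Then at some partition, the agents can be assigned distinct preferred indices.
\end{proposition}

\begin{proposition}[Assignment duality \cite{ss}]\label{prop:dual}
If a permutation $\sigma$ maximizes $\sum_i c_{i\sigma(i)}$ for a real square matrix $c$, then there are numbers $\pi_j$ summing to zero such that $c_{i\sigma(i)}+\pi_{\sigma(i)}\ge c_{ij}+\pi_j$ for all $i,j$.
\end{proposition}

\begin{proposition}[Psomas {\cite[Lemma 6]{psomas}}]\label{prop:trim}
Given $s$ agents and $s$ disjoint intervals, there is an envy-free allocation that gives each agent a suffix of a different interval and has the following property. For every nonempty set $S$ of agents who receive proper suffixes, some agent outside $S$ values the suffix of some member of $S$ exactly as much as her own. In particular, some interval is allocated whole.
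\end{proposition}

\section{The Argument at a High Level}

Suppose that Alice and Amy share one valuation, and that Bob and Ben share another. Alice and Amy must receive bundles of exactly equal value, and so must Bob and Ben.

\paragraph{Stage 1.}
Among the cuts of the output that separate the two groups, consider the one the protocol found last. If Alice made it, then the adversary may choose its value to Bob, within a small range. Unless Bob and Ben share a cut of their own, the adversary can make their bundles unequal, and no later cut can repair the difference. With larger groups, the difference must be spread over all the members. Thus, one group must be connected by internal cuts, and we call it \emph{linked}.

\paragraph{Stage 2.}
If the cake of a linked group lies in $r$ separate stretches, then linking costs $r-1$ extra intervals. We arrange $n$ features along the cake that favor the two groups alternately. If each feature goes to the group it favors, then $r$ is about $n/2$. The protocol can lower $r$ only by giving features to the wrong group, and we show that this also costs intervals.

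\section{Proof of the Main Theorem}

Throughout this section, the groups $A$ and $B$ have sizes $\lceil n/2\rceil$ and $m=\lfloor n/2\rfloor$. We write $V_A,V_B$ for their valuations, and $F_L(x)=V_L([0,x])$ for $L\in\{A,B\}$.

\subsection{Basic Facts}

A cut is \emph{internal} to a group if members of that group own both of its sides, and it is a \emph{border cut} if it separates the groups. Form a graph on each group by joining the two owners at each internal cut. The group is \emph{linked} if this graph is connected. The \emph{territory} of a set of agents is the union of their bundles.

\begin{lemma}\label{lem:count}
If a group $L$ is linked and its territory consists of $r$ maximal intervals, then its members hold at least $|L|-1+r$ intervals in total.
\end{lemma}

\begin{proof}
The members hold $r$ intervals, plus one for each internal cut. A connected graph on $L$ has at least $|L|-1$ edges.
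\end{proof}

We now put protocols in a convenient form. Every query can be simulated by two \emph{prefix queries}, which ask for $F_L(y)$ or for a point $x$ with $F_L(x)=y$. We call $y$ the \emph{argument} of the query. We also let the protocol finish by evaluating a prefix at every cut of its output. The \emph{marks} are $0$, $n$, the points at which a prefix is evaluated, and the points returned by cut queries, ordered by first appearance. In particular, every cut of the output is a mark.

A mark $x$ is \emph{fresh} for $L$ if $F_L(x)$ is not a rational linear combination of the values of $F_L$ at earlier marks.

\begin{lemma}\label{lem:linked}
Suppose that both valuations are positive and that every mark other than $0$ and $n$ is fresh for at least one group. If the output is complete and envy-free, then some group is linked.
\end{lemma}

\begin{proof}
Every agent receives positive value, so there is a border cut. Let $x$ be the border cut marked last, and let it be fresh for $L$. Let $S$ be the connected component, in the graph on $L$, of the member who owns one side of $x$. Write $Z_S$ and $Z_L$ for the two territories. By envy-freeness, all members of $L$ receive the same value, so
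\[
 |L|\,V_L(Z_S)-|S|\,V_L(Z_L)=0.
\]
No cut separates $S$ from $L\setminus S$. Hence, every endpoint of a maximal interval of $Z_S$ or $Z_L$ is $0$, $n$, or a border cut. The left side is therefore an integer combination of $F_L(x)$ and the values of $F_L$ at earlier marks. Both territories occupy the same single side of $x$, so the coefficient of $F_L(x)$ is $\pm(|L|-|S|)$. Since $x$ is fresh, this coefficient is zero, and $S=L$.
\end{proof}

Both of our adversaries secure the hypothesis of this lemma in the same way.

\paragraph{The answering rule.}
The adversary holds a current profile and answers each query according to it. Suppose the query creates a new mark $x$, and let $M$ be the set of earlier marks. The adversary then adds the polynomial
\[
 z\longmapsto\tau\prod_{y\in M}(z-y)
\]
to $F_L$, where $L$ is the group that was \emph{not} queried. This preserves all values at earlier marks, as well as the answer just given. The product is nonzero at $x$, so $x$ becomes fresh for $L$ for all but countably many $\tau$. The adversary picks such a $\tau$, which it can take as small as it likes.

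\subsection{Bounded Protocols}

Suppose that a protocol as in Theorem~\ref{thm:main}(i) exists. Its outputs have size less than $2n$, so in the form above it makes at most $q$ prefix queries, for some fixed $q$. Set
\[
 \omega=3^{-q-1},\qquad \delta=\frac{\varepsilon\omega}{20n}.
\]
The adversary maintains an open interval $W$, initially $(1/3,2/3)$. For $1\le j\le n$, we call $j-1+W$ the $j$th \emph{zone} and give it weight $(-1)^j$. Let $s_W$ be the continuous function that starts at $s_W(0)=0$, is constant outside the zones, and changes linearly across each zone by its weight. Thus, $|s_W|\le1$. The current profile is
\begin{equation}\label{eq:profile}
 F_A(x)=x+f(x),\qquad F_B(x)=x+\delta s_W(x)+g(x),
\end{equation}
where $f$ and $g$ are the sums of the polynomials added by the answering rule. We keep $|f|,|g|\le\delta/(20n)$ and $|f'|,|g'|\le\varepsilon/2$ on the cake.

\begin{lemma}\label{lem:hide}
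The adversary can answer $q$ queries by the answering rule, shrinking $W$ along the way, so that the profile remains consistent with all answers, $|W|\ge\omega$, no zone contains a mark, and both densities stay in $[1-\varepsilon,1+\varepsilon]$.
\end{lemma}

\begin{proof}
Consider a query with argument $y$. Modulo $1$, the two outer thirds of $W$ are at distance $|W|/3$ from each other, so one of them is at distance at least $|W|/6$ from $y$. Before answering, we replace $W$ by this third. This changes $s_W$ only inside the old zones, so all earlier answers remain valid.

Both functions in \eqref{eq:profile} are within $2\delta$ of the identity. Any new mark is therefore within $2\delta<\omega/6$ of $y$, and it misses the new zones. Each query divides $|W|$ by three, so $|W|\ge\omega$ throughout. Finally, $\delta|s_W'|\le\delta/\omega\le\varepsilon/2$, which gives the bound on the densities.
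\end{proof}

Since no cut falls inside a zone, the zones behave like indivisible items. We now show that they make linking expensive.

\begin{lemma}\label{lem:zones}
For the final profile, let $X$ be a complete envy-free allocation with no cut inside a zone. If some group is linked, then $X$ has size at least $n-1+m$.
\end{lemma}

\begin{proof}
We may assume that the size is less than $2n$. For a bundle $P$, let $|P|$ be its length and $w(P)$ the total weight of its zones. Since $P$ has fewer than $4n$ endpoints,
\begin{equation}\label{eq:approx}
 \bigl|V_A(P)-|P|\bigr|\le\delta/5,\qquad
 \bigl|V_B(P)-|P|-\delta w(P)\bigr|\le\delta/5.
\end{equation}
For $i\in A$ and $j\in B$, adding their two envy-freeness inequalities gives $\delta(w(X_j)-w(X_i))\ge-4\delta/5$. Weights are integers, so $w(X_j)\ge w(X_i)$.

The weights of the zones alternate, so each interval whose endpoints miss the zones has weight $-1$, $0$, or $1$. By \eqref{eq:approx}, every agent's value for every bundle is then within $2n\delta$ of its length. Envy-freeness forces any two lengths to differ by at most $4n\delta$, so each length is within $4n\delta<|W|$ of $1$. An interval containing no zone has length at most $1-|W|$, while one containing two zones has length at least $1+|W|$. Hence, \emph{every connected bundle has weight $\pm1$}.

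Let $L$ be a linked group and $O$ the other group. If $L=A$, we replace $w$ by $-w$. In either case, every bundle of $L$ now weighs at least as much as every bundle of $O$, and the whole cake weighs $|L|-|O|$. Suppose the territory of $L$ consists of $r$ maximal intervals, so that it weighs at most $r$.

If $r\ge|L|$, then Lemma~\ref{lem:count} shows that the size is at least $(|L|-1+r)+|O|\ge n-1+|L|$.

If $r<|L|$, then some bundle of $L$ weighs at most $0$, and hence so does every bundle of $O$. The connected bundles of $O$ therefore weigh $-1$. The territory of $O$ weighs at least $|L|-|O|-r$, so at most $|O|-(|L|-r)$ of these bundles are connected. By Lemma~\ref{lem:count}, the size is at least
\[
 (|L|-1+r)+|O|+(|L|-r)=n-1+|L|.
\]
In both cases, $|L|\ge m$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We run the protocol against the adversary of Lemma~\ref{lem:hide}. The current profile always belongs to the stated class, so the protocol stops within $q$ queries, and its output is complete and envy-free for the final profile. By Lemma~\ref{lem:linked}, some group is linked. By Lemma~\ref{lem:zones}, the size is at least $n-1+m=\lfloor3n/2\rfloor-1$, a contradiction.
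\end{proof}

\subsection{Finite Protocols}

Without a query bound, we cannot choose $\delta$ in advance, so we use features that the protocol is free to cut. Call $[j-1,j]$ the $j$th \emph{block}. It belongs to $A$ if $j$ is odd and to $B$ if $j$ is even, so each group has as many blocks as members. Choose $w_1,\dots,w_n\in(1,1+1/n)$ linearly independent over $\mathbb Q$. In the \emph{block profile}, block $j$ has constant density $w_j$ for its own group and $0$ for the other.

\begin{lemma}\label{lem:blocks}
There is $\rho>0$ with the following property. If $F_A$ and $F_B$ are uniformly within $\rho$ of those of the block profile, then every complete envy-free allocation with a linked group has size at least $n-1+m/2$.
\end{lemma}

\begin{proof}
Otherwise, take a sequence of counterexamples whose profiles converge to the block profile. Passing to a subsequence, we may assume that they have the same size $T$, the same sequence of owners (in which every agent appears), and the same linked group $L$, and that their cuts converge. The limit is a complete envy-free allocation for the block profile, in which some intervals may be degenerate. Call a block \emph{lost} if its own group receives zero length of it in the limit, and let $\lambda$ be the number of lost blocks. We bound $T$ in two ways.

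\smallskip
\emph{Few lost blocks make linking expensive.}
List the groups of the blocks from left to right. This alternating word has $|L|$ runs of the letter $L$, and deleting one letter lowers the number of such runs by at most one. Every block that is not lost overlaps an interval held by its own group. Hence, the sequence of owners has at least $|L|-\lambda$ runs of members of $L$. Applying Lemma~\ref{lem:count} to any allocation in our sequence gives
\begin{equation}\label{eq:few}
 T\ge n-1+m-\lambda.
\end{equation}

\emph{Many lost blocks require many cuts.}
We now work in the limit. Fix either group $G$, and let $a>0$ be the value that each of its members receives. If $G$ has a lost block, then
\[
 |G|\,a\le(|G|-1)(1+1/n)<|G|,
\]
so $a<1$. Each of its lost blocks is then worth more than $a$ to $G$. By envy-freeness, no bundle contains such a block, so the block has a cut in its interior.

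Suppose that $b$ blocks of $G$ are not lost, and that their interiors contain $c$ cuts in total. Call such a block \emph{shared} if the other group receives positive length of it, and let $s$ be the number of shared blocks. Form a bipartite graph between $G$ and these $b$ blocks, with an edge whenever a member receives positive length of a block. A block with $k$ interior cuts has degree at most $k+1$, and at most $k$ if it is shared. Thus, there are at most $c+b-s$ edges.

This graph has no isolated vertex. In a component without a shared block, the values $w_j$ of its blocks sum to a positive integer multiple of $a$. Two such components would give a rational dependence among the $w_j$, so there are at most $s+1$ components in all. Consequently,
\[
 c+b-s\ge|G|+b-(s+1),
\]
that is, $c\ge|G|-1$. Summing over both groups and adding the cuts in lost blocks, we find at least $n-2+\lambda$ cuts, so
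\begin{equation}\label{eq:many}
 T\ge n-1+\lambda.
\end{equation}
Averaging \eqref{eq:few} and \eqref{eq:many} gives $T\ge n-1+m/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We start with polynomials $F_A,F_B$ that vanish at $0$, are within $\rho/2$ of the block profile, and have positive derivatives on the cake. For example, we can take Bernstein approximations and add a small positive multiple of $x$. Choose $0<\kappa<\rho/2$ so that both derivatives are at least $2\kappa$.

We follow the answering rule, keeping the $t$th added polynomial and its derivative below $\kappa2^{-t}$ in absolute value on the complex disc $|z|\le2n$. If the protocol never stops, then $F_A$ and $F_B$ converge uniformly on this disc. Their limits are analytic, have derivatives at least $\kappa$ on the cake, and agree with every answer. The protocol would then run forever on a profile in the stated class.

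Therefore, it stops. The current profile has positive polynomial densities, so the output is complete and envy-free for it. This profile is also within $\rho$ of the block profile. By Lemmas~\ref{lem:linked} and~\ref{lem:blocks}, the size is at least $n-1+m/2\ge5(n-1)/4$.
\end{proof}

\section{A Few Intervals per Agent Suffice}

We now prove Theorem~\ref{thm:upper}. All valuations in this section are positive. The lower bound suggests a plan: agents who agree with one another should share an interval in which they can settle their differences exactly, and all other comparisons should be strict. Such strict advantages also drive the protocols of \cite{bt,am,yb}. Here, we need to create all of them at once, with very few intervals.

Fix $\beta_0>0$ such that $V_i([0,\beta_0])<V_i([\beta_0,1])/n$ for all $i$. A \emph{$(k,g)$-seed} consists of a partition of the agents into \emph{classes} and an envy-free partial allocation $Y$ of some interval $[0,\beta]$, with $\beta\le\beta_0$, such that:
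\begin{itemize}
\item $V_i(Y_i)>V_i(Y_j)$ whenever $i$ and $j$ are in different classes.
\item Each class $C$ has an interval $P_C$, its \emph{purse}, which $Y$ divides into one nondegenerate subinterval per member. The members' valuations are proportional on a neighborhood of $P_C$ in $[0,1]$.
\item Each $Y_i$ has at most $k$ intervals besides its part of the purse.
\item The unallocated part of $[0,\beta]$ consists of at most $g\le n$ intervals, the \emph{gaps}.
\end{itemize}

\subsection{Completing a Seed}

The protocol does not need to know a seed. It is enough that one exists.

\begin{lemma}\label{lem:complete}
For all $k$ and $g\le n$, there is a deterministic protocol that stops on every positive profile having a $(k,g)$-seed. It returns a complete envy-free allocation in which $g$ agents receive at most $k+3$ intervals each, and the others at most $k+2$.
\end{lemma}

\begin{proof}
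A \emph{plan} specifies a partition into classes, and a division of the cake at rational points into one purse $P_C$ per class and one \emph{base} $Z_i$ per agent. We allow $g$ of the bases to have $k+2$ intervals, and the others $k+1$. For each class, the plan also gives an order of the members and positive rational shares $p_i$ summing to $1$. There are countably many plans, and the protocol tests them in turn.

To test a plan, we evaluate all bases and purses. Within each class $C$, let $u_{ij}=V_i(Z_j)/V_i(P_C)$. We look for a permutation $\sigma$ of $C$ and nonnegative shares $p'_j$ summing to $1$ such that
\begin{equation}\label{eq:prices}
 u_{i\sigma(i)}+p'_{\sigma(i)}\ge u_{ij}+p'_j\qquad(i,j\in C).
\end{equation}
If there are none, the plan fails. Otherwise, we take a solution minimizing $\max_j|p'_j-p_j|$, and one member cuts the purse into the fractions $p'_j$ in the given order. Agent $i$ receives $Z_{\sigma(i)}$ and the part of the purse indexed by $\sigma(i)$. We evaluate all resulting bundles and stop if there is no envy. Any output has the required form, so it remains to show that some plan succeeds.

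Take a seed $Y$, and list its gaps as $D_1,\dots,D_n$, padding with empty sets. Given a partition of $[\beta,1]$ into intervals $I_1,\dots,I_n$, let each agent prefer the indices maximizing her value for $D_j\cup I_j$. By the choice of $\beta_0$, some $I_j$ is worth more to her than any gap, so she never prefers the index of a degenerate interval. Proposition~\ref{prop:su} gives an envy-free allocation of these bundles. Adding it to $Y$, we obtain a complete envy-free allocation $X^*$ in which all comparisons across classes are strict.

Now consider plans with the classes and orders of $X^*$, whose endpoints and shares converge to those of $X^*$. Eventually, the members of each class have proportional valuations on the planned purse. Moreover,
\[
 d_{ij}:=(u_{ij}+p_j)-(u_{ii}+p_i)\le\eta\qquad(i,j\in C),
\]
where $\eta>0$ tends to zero. We apply Proposition~\ref{prop:dual} to $c_{ij}=\max\{d_{ij},-n\eta\}$. A maximizing permutation has total weight at least $0$, so it uses no entry equal to $-n\eta$. Hence, $p'=p+\pi$ satisfies \eqref{eq:prices}. All entries lie in $[-n\eta,\eta]$, so any two of the $\pi_j$ differ by at most $(n+1)\eta$, and therefore $|\pi_j|\le(n+1)\eta$.

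Thus, \eqref{eq:prices} eventually has a nonnegative solution, and the chosen shares converge to those of $X^*$. By positivity, the cuts in the purses converge as well. Within a class, \eqref{eq:prices} gives exact envy-freeness. In particular, agent $i$ values her final bundle at least as much as the bundle built on $Z_i$, which converges to $X^*_i$. The strict inequalities across classes therefore hold for all sufficiently late plans, and these plans succeed.
\end{proof}

\subsection{Seeds for Smooth Densities}

Smooth densities have monotone likelihood ratios on some small interval. Barman and Rathi \cite{br} study cakes with this property throughout, but we need it only locally.

\begin{lemma}\label{lem:smooth}
Every profile with positive $C^1$ densities has a $(0,1)$-seed. If the densities are real-analytic, it has a $(0,0)$-seed.
\end{lemma}

\begin{proof}
Let $f_i$ be the densities and $h_i=(\log f_i)'$. Shrinking once for each pair of agents, we find an open interval $J\subseteq(0,\beta_0)$ on which any two of the continuous functions $h_i$ are either identical or never equal. In the analytic case, we can take $J$ to have left endpoint $0$. The classes consist of the agents with identical $h_i$ on $J$, and we number the agents in nondecreasing order of $h_i$. For $i<j$, the ratio $f_j/f_i$ is then constant on $J$ within a class, and strictly increasing otherwise.

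We construct consecutive intervals $Y_1,\dots,Y_n$, starting at a point of $J$, or at $0$ in the analytic case. Write $R_i(t)=V_i(Y_{t+1})/V_i(Y_t)$. Given $Y_t$, we choose the length of $Y_{t+1}$ so that
\[
 R_t(t)+R_{t+1}(t)=2.
\]
The densities are bounded above and away from zero, so all the intervals end inside $J$ if $Y_1$ is short enough.

For fixed $t$, the number $R_i(t)$ is constant on each class and strictly increases from one class to the next. Hence, $R_i(t)\le1$ for $i\le t$ and $R_i(t)\ge1$ for $i>t$, with strict inequalities if $t$ and $t+1$ are in different classes. Agent $i$'s values therefore weakly increase up to $Y_i$ and weakly decrease after it, strictly at each boundary between classes. We let the purse of a class be the union of its intervals. The only possible gap is the one before $Y_1$.
\end{proof}

\subsection{Seeds for Positive Valuations}

Without smoothness, we use an extremal argument. Choose an open interval $J\subseteq(0,\beta_0)$ that maximizes the number of pairs of agents whose valuations are proportional on it. Let the classes be those of proportionality on $J$. Agents in different classes are then not proportional on any subinterval of $J$.

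\begin{lemma}\label{lem:strict}
There is an envy-free allocation of one closed nondegenerate interval in $J$ to each agent, in which all comparisons across classes are strict.
\end{lemma}

\begin{proof}
A \emph{layout} is a list of $n$ disjoint closed nondegenerate intervals in $J$. Its bipartite graph joins each agent to her favorite intervals, and the layout is \emph{good} if this graph has a perfect matching. Good layouts exist by Proposition~\ref{prop:trim} and positivity. Choose a good layout $\mathcal I$ whose graph $G$ has the fewest edges, and fix a perfect matching. The graph of every sufficiently close layout is contained in $G$, so every sufficiently close \emph{good} layout has graph exactly $G$.

It suffices to show that no component of $G$ contains agents of two classes. Suppose that a component $K$ does. Then some interval $I$ of $K$ has neighbors $i,j$ in different classes.

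For a spanning tree $H$ of $K$ and an interval $I'$ close to $I$, define a layout $\mathcal I(H,I')$ as follows. We replace $I$ by $I'$ and leave the intervals outside $K$ unchanged. Moving away from $I$ along $H$, we adjust the left endpoint of each other interval of $K$ so that every agent values all of her neighbors in $H$ equally. By positivity, this layout is well defined and tends to $\mathcal I$ as $I'\to I$.

\smallskip
\emph{Claim. For $I'$ close to $I$, the layout $\mathcal I(H,I')$ has graph $G$.}

To see this, we apply Proposition~\ref{prop:trim} to the agents and intervals of $K$ in that layout. We first show that the lengths trimmed off tend to zero as $I'\to I$. Otherwise, along a subsequence, these lengths converge, and a nonempty set $U$ of intervals has positive limits. An agent matched in $\mathcal I$ to an interval of $K$ outside $U$ eventually strictly prefers its suffix to every suffix from $U$. These agents therefore hold all the suffixes outside $U$, and none of them is indifferent to a suffix from $U$. This contradicts Proposition~\ref{prop:trim}, with $S$ the set of holders of $U$.

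The trimmed layout is thus close to $\mathcal I$ and good, so its graph is $G$. Now the trimmed and untrimmed layouts both satisfy the equalities along $H$, and they agree on an interval that was left whole. Following $H$ from this interval, positivity shows that they agree everywhere. This proves the claim.

\smallskip
\textsc{Case 1.} Suppose that deleting $I$ disconnects $K$. Let $K'$ be a component of $K-I$ that does not contain the agent matched to $I$. Our perfect matching restricts to one on $K'$. Take $I'$ slightly larger than $I$, so that every interval of $K$ grows in $\mathcal I(H,I')$, for any fixed $H$. We use the enlarged intervals in $K'$ and the original intervals elsewhere. By the claim, all edges within $K'$ survive, but the edges from $K'$ to $I$ disappear. Agents outside $K'$ keep their edges. We obtain a good layout with fewer edges, a contradiction.

\smallskip
\textsc{Case 2.} Suppose that $K-I$ is connected. Let $H$ be a spanning tree of $K-I$ together with the edge from $i$ to $I$. The other intervals of $\mathcal I(H,I')$ then depend on $I'$ only through $V_i(I')$. Agent $j$ is adjacent in $G$ to one of them, so the claim gives a function $\phi$ with $V_j(I')=\phi(V_i(I'))$ for all $I'$ close to $I$.

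Set $\psi(t)=\phi(V_i(I)+t)-\phi(V_i(I))$. Extending $I$ on the left, on the right, and on both sides shows that $\psi(s+t)=\psi(s)+\psi(t)$ for small $s,t\ge0$. Since $\psi$ is increasing, it is linear near zero. Hence, $V_i$ and $V_j$ are proportional just to the right of $I$, contradicting the choice of $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Parts (i) and (ii) follow from Lemmas~\ref{lem:complete} and~\ref{lem:smooth}. For (iii), take the allocation of Lemma~\ref{lem:strict}. Immediately after its rightmost interval, we place consecutive purses in $J$, one per class, and divide each into parts that its members value equally. If the purses are short enough, all comparisons across classes remain strict. There is one gap before each of the $n$ original intervals, so we have a $(1,n)$-seed. Lemma~\ref{lem:complete} now gives at most four intervals per agent.
\end{proof}

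\section{Discussion and Concluding Remarks}

The polynomial number of intervals in the protocol of Ye and Bai cannot be reduced below $\lfloor3n/2\rfloor-1$ by any deterministic bounded protocol, even at the price of a tower of queries. The obstacle comes from agents who agree, since they force exact equalities that only cuts within their own group can secure.

Three questions remain. First, what are the leading constants? For finite protocols on positive analytic densities, the constant lies between $5/4$ and $2$. Second, does boundedness cost additional intervals? Our lower bound is larger for bounded protocols, but we have not proved a separation. Third, can a finite protocol give each agent a constant number of intervals when valuations may vanish on parts of the cake? Our seeds lie in one short interval that everyone values, and such an interval need not exist in general.

\end{document}
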